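# Reading min-based possibilistic independence from an inference network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which statements of possibilistic conditional independence, in the sense of Fonck and for variables with finite frames, follow from a given inference network. With Lukasiewicz-like or product-like T-norms, they are those given by d-separation. With the minimum operator, further statements follow, and we characterize them by partitions of a product of frames. Deciding whether a statement follows from a single network is then co-2NEXPTIME-complete when the frames are unrestricted, and coNEXPTIME-complete when they are binary. Hence no polynomial-time criterion is both sound and complete. Simple complete criteria do exist for networks without triangles and for Markov networks.

## 1 Introduction

The designer of a Bayesian network asserts one independence statement for each variable: given its parents, the variable is independent of its other predecessors. The consequences of these assertions can be read from the graph in polynomial time, by d-separation.

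This test is sound for every semigraphoid (VERMA & PEARL (1988)). In probability theory it is also complete: a statement which it does not detect fails for some distribution compatible with the network (GEIGER & PEARL (1988)). By contrast, implication from an arbitrary list of probabilistic independence statements is undecidable (LI (2023), KÜHNE & YASHFE (2022)).

In possibility theory, FONCK (1994) defined conditional independence by the equality of conditional distributions, required in both directions. She obtained graphoids for Lukasiewicz-like T-norms, product-like T-norms and the minimum operator, and for this reason proposed these relations as a basis for inference networks.

The relation obtained with the minimum is known to be restrictive (DE CAMPOS & HUETE (1999), BEN AMOR et al. (2002)). Markov properties have been studied for a weaker relation, of the no-interactivity type (VEJNAROVÁ (2000)). But the following question does not seem to have been asked: *which independence statements does one accept by drawing a network for Fonck's relation?*

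For the first two families of conjunctions, the probabilistic answer carries over. For the minimum it does not: the chain $v_1\to v_2\to v_3\to v_4$ already forces $v_1$ and $v_4$ to be independent.

Our main result is that no efficient test can replace d-separation in this case. Over arbitrary finite frames, entailment from one network is decidable and co-2NEXPTIME-complete. Over binary frames, it is coNEXPTIME-complete.

Section 2 fixes the definitions. Section 3 characterizes the entailed statements, and section 4 establishes their complexity. Section 5 concludes.

## 2 Independence relations and networks

Let $\mathbb X$ be a finite set of variables. Each $v\in\mathbb X$ has a finite nonempty frame $\Omega_v$, and $\Omega_A=\prod_{v\in A}\Omega_v$. A *distribution* is a map $\pi:\Omega_{\mathbb X}\to[0,1]$ with maximum 1. Its marginals $\pi_A$ are obtained by maximization. A *triplet* consists of three pairwise disjoint subsets of $\mathbb X$, and we write $v$ for $\{v\}$.

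The conjunction $c(s,t)$ is one of
$$\varphi^{-1}(\max(0,\varphi(s)+\varphi(t)-1)),\qquad \varphi^{-1}(\varphi(s)\varphi(t)),\qquad \min(s,t),$$
where $\varphi$ is an increasing bijection of $[0,1]$. The first two are called Lukasiewicz-like and product-like.

**Definition 1** (FONCK (1994)) Put $\pi_{A|B}=\sup\{s\in[0,1]:c(s,\pi_B)\le\pi_{A\cup B}\}$. The relation $I^c_\pi$ is the set of triplets $(A,B,C)$ such that
$$\pi_{A|B\cup C}=\pi_{A|C}\quad\text{and}\quad\pi_{B|A\cup C}=\pi_{B|C}.$$

We use two results of that paper. First, $I^c_\pi$ is a graphoid (Properties 4, 6 and 8 there). Second, $(A,B,C)\in I_\pi^{\min}$ if and only if
$$\pi_{A\cup B\cup C}=\min(\pi_{A\cup C},\pi_{B\cup C})\quad\text{and}\quad\pi_C=\max(\pi_{A\cup C},\pi_{B\cup C})\tag{1}$$
(Property 7 there).

An *inference network* is a directed acyclic graph $D$ on $\mathbb X$. We fix a total order in which parents precede their children. We denote by $pr(v)$ the predecessors of $v$, by $pa(v)$ its parents, and by $fa(v)=pa(v)\cup v$ its *family*.

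**Definition 2** A distribution $\pi$ is *compatible* with $D$ if
$$(v,\ pr(v)\setminus pa(v),\ pa(v))\in I^c_\pi\quad\text{for all }v.\tag{2}$$
The network *entails* a triplet if this triplet belongs to $I^c_\pi$ for all frames and all compatible $\pi$. Entailment *over binary frames* is defined in the same way, with all frames equal to $\{0,1\}$.

The triplet $(A,B,C)$ is *d-separated* if $C$ separates $A$ from $B$ in the following undirected graph: keep $A\cup B\cup C$ and its ancestors, and make the family of each retained node complete (LAURITZEN et al. (1990)). A semigraphoid containing the triplets (2) contains all d-separated triplets (VERMA & PEARL (1988)). In particular, compatibility does not depend on the chosen order.

Let us add some vocabulary on subsets of a product of frames. A set *depends only on $S$* if membership in it is determined by the coordinates in $S$. A *$v$-line* is obtained by fixing all coordinates except $v$. Gluing two points gives the following fact.

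(F) *If $T$ and $T'$ are disjoint, and depend only on $S$ and $S'$ respectively, then no point of $T$ agrees on $S\cap S'$ with a point of $T'$.*

## 3 Entailed triplets

### 3.1 Lukasiewicz-like and product-like T-norms

The first result is an adaptation of the construction of GEIGER & PEARL (1988). We include it for comparison.

**Property 1** If $c$ is Lukasiewicz-like or product-like, then $D$ entails exactly the d-separated triplets.

*Proof.* Suppose that $(A,B,C)$ is not d-separated. By GEIGER & PEARL (1988), $D$ contains a tree $D'$ of the following form. It has a path from some $a\in A$ to some $b\in B$, on which only head-to-head nodes may lie in $C$. From each head-to-head node starts a directed path, possibly of length zero, which meets $C$ exactly at its end. These directed paths are pairwise disjoint, and meet the first path only at their origins.

Take binary frames. For each node $v$ having a parent in $D'$, consider the equation stating that $x_v$ is the sum modulo 2 of the values of its parents in $D'$. Let $e_v(x)$ be 1 if $v$ has an equation and $x$ violates it, and 0 otherwise. Put $\kappa=\sum_v e_v$. Define $\pi$ by $\varphi(\pi)=1-\kappa/|\mathbb X|$ in the Lukasiewicz-like case, and by $\varphi(\pi)=2^{-\kappa}$ in the product-like case.

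In both cases, a triplet $(K,L,M)$ is in $I_\pi^c$ if and only if
$$\kappa_{K\cup L\cup M}+\kappa_M=\kappa_{K\cup M}+\kappa_{L\cup M},$$
where the marginals of $\kappa$ are minima. Since $\kappa_{pr(v)\cup v}=\kappa_{pr(v)}+e_v$ and $\kappa_{fa(v)}=\kappa_{pa(v)}+e_v$, the distribution is compatible with $D$.

The solutions of the equations with $x_C=0$ satisfy $x_a=x_b$, and both common values occur. So the identity fails for $(a,b,C)$ at $x_a=0$, $x_b=1$, $x_C=0$. By decomposition, $(A,B,C)\notin I^c_\pi$. ∎

### 3.2 Minimum operator

From now on $c=\min$, and we write $I_\pi$. The first assertion below is the known restrictiveness of this relation.

**Property 2** We have $(A,B,C)\in I_\pi$ if and only if, for each $x_C$, the function $\pi_{A\cup B\cup C}(x_A,x_B,x_C)$ depends on at most one of its two arguments $x_A$, $x_B$. Moreover,
$$I_\pi=\bigcap_{0<\alpha\le1}I_{\pi^\alpha},$$
where $\pi^\alpha$ is the indicator function of the cut $\{\pi\ge\alpha\}$.

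*Proof.* Fix $x_C$. The second equality of (1) says that $\pi_{A\cup C}$ or $\pi_{B\cup C}$ is constantly equal to $\pi_C(x_C)$. The first then says that $\pi_{A\cup B\cup C}$ equals the other one. Conversely, a function ignoring one argument satisfies (1).

Cuts commute with marginalization, and the cuts of a function ignoring one argument also ignore it. Suppose that a function depends on both arguments, but that none of its cuts does. Then it has cuts $P\times\Omega_B$ and $\Omega_A\times Q$, with $P$ and $Q$ nonempty proper subsets. Neither cut contains the other, which is impossible. ∎

Thus any counterexample to an entailment can be replaced by one with values in $\{0,1\}$, on the same frames. We identify such a distribution with a nonempty set $R\subseteq\Omega_{\mathbb X}$. Let $R_{<v}$ be the set of points which agree on $pr(v)$ with some point of $R$, and define $R_{\le v}$ likewise with $pr(v)\cup v$.

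**Property 3** A set $R$ is nonempty and compatible with $D$ if and only if its complement is a disjoint union of sets $F_v$ ($v\in\mathbb X$), where $F_v$ depends only on $fa(v)$ and contains no $v$-line. In that case, $F_v=R_{<v}\setminus R_{\le v}$.

*Proof.* For nonempty $R$, the sets $G_v=R_{<v}\setminus R_{\le v}$ partition the complement of $R$, and $G_v$ contains no $v$-line. We claim that (2) holds at $v$ if and only if $G_v$ depends only on $fa(v)$.

Fix the values of $pa(v)$, and restrict all sets accordingly. If $R_{\le v}$ ignores $v$, then $G_v$ is empty. If $R_{\le v}$ ignores $pr(v)\setminus pa(v)$, then so do $R_{<v}$ and $G_v$. Conversely, let $G_v$ depend only on $v$. If it is empty, then $R_{\le v}=R_{<v}$ ignores $v$. If it is not, then $R_{<v}$, which contains $G_v$ and ignores $v$, is the whole restricted space. Hence $R_{\le v}$ depends only on $v$. By Property 2, the claim follows.

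It remains to show that any sets $F_v$ as in the statement are the $G_v$. By choosing coordinates in order, we can avoid each $F_v$ in turn. So $R$ is nonempty, and $R_{\le v}$ is the complement of $\bigcup_{u\le v}F_u$. Disjointness gives $F_v=G_v$. ∎

Given a triplet $(A,B,C)$, put $W=A\cup B\cup C$ and $H=\mathbb X\setminus W$. The variables of $H$ are called *hidden*.

**Definition 3** A *$D$-partition* consists of frames for $H$ and a partition of $\Omega_H$ into possibly empty blocks $T_v$ ($v\in\mathbb X$), such that

- $T_v$ depends only on $fa(v)\cap H$;
- if $v\in H$, then $T_v$ contains no $v$-line.

It is *connecting* if there are nonempty blocks $T_u$ and $T_{u'}$, possibly with $u=u'$, such that $fa(u)$ meets $A$ and $fa(u')$ meets $B$.

**Property 4** The network $D$ entails $(A,B,C)$ if and only if there is no connecting $D$-partition. A counterexample gives a connecting partition with the same hidden frames. A connecting partition gives a counterexample with the same hidden frames and with binary frames on $W$.

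*Proof.* Let $R$ be a counterexample, with sets $F_v$ as in Property 3. Choose $x_C$ such that
$$M=\{(\alpha,\beta)\in\Omega_A\times\Omega_B:(\alpha,\beta,x_C)\text{ extends to a point of }R\}$$
depends on both arguments. The sections of the $F_v$ at $(\alpha,\beta,x_C)$ are disjoint and satisfy the two conditions of Definition 3. They cover $\Omega_H$ if and only if $(\alpha,\beta)\notin M$.

Some pair $(\alpha,\beta)\notin M$ enters $M$ when $\alpha$ is suitably changed. Its partition must have a nonempty block $T_u$ with $fa(u)$ meeting $A$. Similarly, the partition of some pair $(\alpha',\beta')\notin M$ has a nonempty block $T_{u'}$ with $fa(u')$ meeting $B$. If neither partition is connecting, then the nonempty blocks of both are unchanged at $(\alpha,\beta')$, and this pair gives a connecting partition.

Conversely, take a connecting partition, with $a\in fa(u)\cap A$ and $b\in fa(u')\cap B$. Give $W$ binary frames and put
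$$F_v=\{x: x_H\in T_v,\ \ x_s=0\text{ for all }s\in fa(v)\cap W\}.$$
By Property 3, these sets define a compatible set $R$. The assignment $x_W=0$ has no extension in $R$. If $x_a$ alone is changed to 1, any point of $T_u$ gives an extension. The same holds for $x_b$ and $T_{u'}$. By Property 2, $(A,B,C)\notin I_R$. ∎

Acyclicity allows us to bound the frames.

**Property 5** If a connecting $D$-partition exists, there is one with $|\Omega_H|<2^{2^{|H|}}$.

*Proof.* Choose $x\in T_u$ and $y\in T_{u'}$, and shrink the hidden frames in order. In $\Omega_v$, keep $x_v$ and $y_v$. Keep also, for each retained assignment of the hidden parents of $v$, one value which avoids $T_v$. The restricted blocks form a connecting partition.

If $N$ and $N'$ are the products of the sizes of the retained frames before and after the treatment of $v$, then $N'\le N(N+2)$, that is, $N'+1\le(N+1)^2$. Initially $N=1$. ∎

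### 3.3 Two simple cases

In the absence of triangles, a dependence needs at most one hidden variable.

**Property 6** Suppose that no three nodes of $D$ are pairwise adjacent. Then $D$ entails $(A,B,C)$ if and only if this triplet is d-separated in the subgraph induced on $W$, and in the subgraph induced on $W\cup h$ for each $h\in H$.

*Proof.* By the definition of d-separation, the graphical condition fails exactly in the following two cases.

(i) For some $u\in W$, the family $fa(u)$ meets both $A$ and $B$.

(ii) Some $h\in H$ has a child in $W$, and there are $u,u'\in W\cup h$ whose families contain $h$ and meet $A$ and $B$ respectively.

In case (i), put $T_u=\Omega_H$. In case (ii), choose two distinct nodes $s,s'\in W\cup h$ whose families contain $h$, with $\{u,u'\}\subseteq\{s,s'\}$. Take $h$ binary, and put $T_s=\{x_h=0\}$ and $T_{s'}=\{x_h=1\}$. Both partitions are connecting.

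For the converse, we first make an observation on any $D$-partition. Let $u\in H$ and $x\in T_u$. Changing $x_u$ suitably gives a point $x'$ of another block $T_v$, and necessarily $u\in pa(v)$. We claim that $v\in W$. Otherwise, changing the coordinate $v$ of $x'$ gives a point of a block $T_s$ with $v\in pa(s)$. There is no triangle, so $u\notin fa(s)$. Restoring $x_u$ therefore leaves this point in $T_s$. But it now differs from $x$ only at $v\notin fa(u)$, so it is also in $T_u$, a contradiction.

Now let $T_u,T_{u'}$ be as in Definition 3. If $u=u'$, we obtain (i), or (ii) with $h=u$. Otherwise, $K=fa(u)\cap fa(u')\cap H$ is nonempty by (F). If $u,u'\in W$, any $h\in K$ gives (ii).

In the remaining case we may assume, by symmetry, that $u\in H$ and that $u'$ belongs to $W$ or precedes $u$. If $u\in fa(u')$, then $u'\in W$, and (ii) holds with $h=u$.

Suppose finally that $u\notin fa(u')$, so that $K\subseteq pa(u)$. Choose $x\in T_u$ and $y\in T_{u'}$ agreeing outside $K$. Form $x'\in T_v$ as above, and let $y'$ result from the same change in $y$. Then $y'\in T_{u'}$ and $v\ne u'$. As $x'$ and $y'$ differ only on $K$, some $p\in K$ is a parent of $v$. Then $p,u,v$ form a triangle, which is excluded. ∎

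**Example 1** The chain $v_1\to v_2\to v_3\to v_4$ entails $(v_1,v_4,\emptyset)$, although this triplet is not d-separated.

The undirected case is similar. A distribution is compatible with a *Markov network* $G$ if $I_\pi$ contains all triplets separated in the undirected graph $G$. For a graphoid, it suffices to check the triplets $(a,b,\mathbb X\setminus\{a,b\})$ with $a,b$ nonadjacent (PEARL (1988)).

**Property 7** A Markov network entails $(A,B,C)$ if and only if every path from $A$ to $B$ with at most two edges meets $C$.

*Proof.* Let $\pi$ be compatible, with $(A,B,C)\notin I_\pi$. By Property 2, there are $a\in A$, $b\in B$ and points $x,y$ with $x_C=y_C$, such that $\pi$ is nonconstant on the $a$-line through $x$ and on the $b$-line through $y$.

The neighbours of $a$ separate it from the other nodes. By Property 2, $\pi$ is therefore nonconstant on the $a$-line through any point which agrees with $x$ on these neighbours. The same holds for $b$ and $y$. If $a$ and $b$ were nonadjacent, with all their common neighbours in $C$, one point would satisfy both conditions. This would contradict $(a,b,\mathbb X\setminus\{a,b\})\in I_\pi$.

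Conversely, take binary frames. For an edge $ab$ from $A$ to $B$, let $R$ be the complement of $\{x_a=x_b=0\}$. For a path $a,h,b$ with $h\in H$, let $R$ be the complement of $\{x_a=0,x_h=0\}\cup\{x_b=0,x_h=1\}$. By Property 2, these sets are compatible and violate $(A,B,C)$. ∎

## 4 Complexity with the minimum operator

The classes NEXPTIME and 2NEXPTIME correspond to nondeterministic time $2^{\mathrm{poly}}$ and $2^{2^{\mathrm{poly}}}$. We reduce a domino problem to the satisfiability of certain rule systems, and the latter to the existence of a connecting partition.

### 4.1 Rule systems

**Definition 4** A *rule system* has ordered variables $w_1,\dots,w_r$, predicate symbols, each with a fixed set of these variables as arguments, and a nonempty list of rules
$$\forall w_1\dots\forall w_p\ \exists w_{p+1}\dots\exists w_r\ (\ell_1\vee\dots\vee\ell_d).$$
Here $p\in\{0,\dots,r\}$ and $d\ge1$ depend on the rule. The $\ell_i$ are literals, that is, predicates or their negations, and no two literals of a rule are complementary. A *model* gives a finite nonempty frame to each variable, and interprets the predicates so that all rules hold.

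Rules with $p=r$ are called *universal*. A Boolean condition on a bounded number of predicates can be imposed by a bounded number of universal rules.

The *domino problem* has as input a finite set $\Theta$, relations $Hor,Ver\subseteq\Theta^2$, an element $\theta_0\in\Theta$ and an integer $n$. With $N=2^{2^n}$, it asks for a map $\tau:\mathbb Z_N^2\to\Theta$ such that $\tau(0,0)=\theta_0$ and, for all $\alpha,\beta$,
$$(\tau(\alpha,\beta),\tau(\alpha+1,\beta))\in Hor,\qquad(\tau(\alpha,\beta),\tau(\alpha,\beta+1))\in Ver.$$
This problem is 2NEXPTIME-hard when $n$ is written in unary, and NEXPTIME-hard when $2^n$ is written in unary (BÖRGER, GRÄDEL & GUREVICH (1997), Theorem 6.1.2). That theorem prescribes an initial segment of the first row. One passes to our form by adding a marked copy of each tile of the segment, each copy forcing the next one on its right.

The next proof uses the classical device of repeated squaring, as in FISCHER & RABIN (1974).

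**Property 8** From a domino instance one can build, in time polynomial in $n$ and $|\Theta|$, a rule system which has a model if and only if $\tau$ exists. Each of its models has a frame with at least $2^{2^n}$ elements. In time polynomial in $2^n$ and $|\Theta|$, one can also build a system which has a binary model if $\tau$ exists, and no model otherwise.

*Proof.* For $0\le i\le n$, take four variables $X_i,Y_i,X'_i,Y'_i$ of *level* $i$, and order the variables by level. Their intended frame is $\mathbb Z_{N_i}=\{0,\dots,N_i-1\}$, where $N_i=2^{2^i}$.

For $U\in\{X,Y\}$, take predicates $E_i^U,S_i^U$ with arguments $U_i,U_i'$, and $Z_i^U$ with argument $U_i'$. Their intended meanings are $U_i'=U_i$, $U_i'=U_i+1$ modulo $N_i$, and $U_i'=0$. The rules are the following.

*Level 0.* Take a predicate $O^U$ with argument $U_0$, meaning $U_0=0$. Each of $O^U,\neg O^U,Z_0^U,\neg Z_0^U$ forms a rule with $p=0$. Impose universally
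$$E_0^U\leftrightarrow(O^U\leftrightarrow Z_0^U),\qquad S_0^U\leftrightarrow\neg E_0^U.$$

*From level $i$ to level $i+1$.* Take a predicate $P_i^U$ with arguments $X_i,Y_i,U_{i+1}$, meaning $U_{i+1}=N_iX_i+Y_i$. Let $Q_i^U$ be its analogue on the primed variables. Each of them forms a rule whose universal variables are those of level at most $i$. Impose universally that $P_i^U\wedge Q_i^U$ implies
$$E_{i+1}^U\leftrightarrow (E_i^X\wedge E_i^Y),\qquad Z_{i+1}^U\leftrightarrow (Z_i^X\wedge Z_i^Y),$$
$$S_{i+1}^U\leftrightarrow \Big(S_i^Y\wedge\big((Z_i^Y\wedge S_i^X)\vee(\neg Z_i^Y\wedge E_i^X)\big)\Big).$$

*Dominoes.* For $\theta\in\Theta$, take predicates $K_\theta$ on $X_n,Y_n$ and $K'_\theta$ on $X_n',Y_n'$. Impose universally $\bigvee_\theta K_\theta$ and $\bigvee_\theta K'_\theta$, and the negations of

- $E_n^X\wedge E_n^Y\wedge K_\theta\wedge K'_\eta$, for $\theta\ne\eta$;
- $S_n^X\wedge E_n^Y\wedge K_\theta\wedge K'_\eta$, for $(\theta,\eta)\notin Hor$;
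- $E_n^X\wedge S_n^Y\wedge K_\theta\wedge K'_\eta$, for $(\theta,\eta)\notin Ver$;
- $Z_n^X\wedge Z_n^Y\wedge K'_\eta$, for $\eta\neq\theta_0$.

If $\tau$ exists, the intended interpretation is a model, with $K_\theta$ and $K'_\theta$ both equal to $\tau^{-1}(\theta)$.

Conversely, take any model. In the frame of each variable of level $i$, we choose a representative of each element of $\mathbb Z_{N_i}$, so that $E_i^U,S_i^U,Z_i^U$ have their intended meanings on representatives. At level 0, the existential rules supply them. For $U_{i+1}$, represent $N_i\alpha+\beta$ by a value which satisfies $P_i^U$ together with the representatives of $\alpha$ and $\beta$. For $U'_{i+1}$, use $Q_i^U$. The three equivalences give the induction step. Because of $E_i^U$, distinct numbers have distinct representatives.

Now choose $\tau(\alpha,\beta)$ and $\tau'(\alpha,\beta)$ such that $K_{\tau(\alpha,\beta)}$ and $K'_{\tau'(\alpha,\beta)}$ hold on the representatives of $(\alpha,\beta)$. The first prohibition gives $\tau=\tau'$. The other three show that $\tau$ is a solution.

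For the last assertion, replace each variable of level $i$ by $2^i$ consecutive variables. The intended model becomes binary when numbers are written in base 2. Any model of the new system gives one of the old system, by taking products of frames. ∎

### 4.2 The network of a rule system

Take a system with rules numbered $1,\dots,J$, and put $k=6J$. We build a network $D$ on $H\cup\{a,b\}\cup C$. The hidden variables are, in order:

1. $q_0,\dots,q_k,m_0,m_0'$;
2. $w_1,\dots,w_r$, where for each rule $j$ four consecutive variables $\rho_{j0},\rho_{j1},m_j,m_j'$ are inserted after the universal variables of this rule and before its existential variables;
3. the *pointers*, defined below.

Each hidden variable is a parent of all later hidden variables, except that the arcs $m_j\to m_j'$ ($0\le j\le J$) are omitted. The only arcs at $a$ and $b$ are $a\to m_0$ and $b\to m_0'$.

Call $L_i=(q_{i-1},q_i)$ a *link*. Divide $L_1,\dots,L_k$ into $2J$ groups of three consecutive links, called left, middle and right. Index the groups by the pairs $(j,\varepsilon)$, with $1\le j\le J$ and $\varepsilon\in\{0,1\}$.

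The nodes of $C$ are listed in the table. Their links are those of the group $(j,\varepsilon)$, and $\ell$ ranges over the literals of rule $j$. The last column will be used in the proof.

| Node | Parents other than pointers | Condition |
|---|---|---|
| $f$ | $q_0,\ m_0$ | $q_0=0,\ m_0=1$ |
| $f'$ | $q_k,\ m_0'$ | $q_k=1,\ m_0'=1$ |
| $g_{j\varepsilon}$ | left link, $\rho_{j\varepsilon},\ m_j$ | link $=01,\ \rho_{j\varepsilon}=0,\ m_j=\varepsilon$ |
| $g'_{j\varepsilon}$ | right link, $\rho_{j,1-\varepsilon},\ m_j'$ | link $=01,\ \rho_{j,1-\varepsilon}=1,\ m_j'=\varepsilon$ |
| $h_{j\varepsilon\ell}$ | middle link, arguments of $\ell$ | link $\in\{01,10\}$, $\ell$ is true |

Nodes of the last three kinds are *link nodes*. The following pairs are *rivals*: $\{g_{j0},g_{j1}\}$, $\{g'_{j0},g'_{j1}\}$, and any two $h$-nodes with complementary literals. Every other pair of nodes of $C$ receives its own pointer, which is a parent of these two nodes and of no other node of $C$.

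Two distinct links of the same kind have no variable in common. So the common parents of two rivals are, in the three cases, exactly $m_j$, exactly $m_j'$, and exactly the arguments of their predicate.

**Property 9** The rule system has a model if and only if $D$ does not entail $(a,b,C)$. A binary model gives a binary counterexample. Any counterexample gives a model with the same frames for $w_1,\dots,w_r$.

*Proof.* **Reformulation.** Let $T\subseteq\Omega_H$, let $0\le j\le J$, and let $z$ assign values to the hidden variables preceding $m_j$. The *slice* $T[z]\subseteq\Omega_{m_j}\times\Omega_{m_j'}$ is the set of pairs which, together with $z$, extend to a point of $T$. We claim that a connecting partition amounts to pairwise disjoint sets $T_s$ ($s\in C$), each depending only on $pa(s)$, whose union $R$ satisfies:

(S1) no slice of $R$ depends on both of its coordinates;

(S2) some slice of $R$ depends on $m_0$, and some slice depends on $m_0'$.

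Indeed, $T_a$ and $T_b$ are either empty or equal to $\Omega_H$, so they are empty in a connecting partition. Being connecting thus means that $T_{m_0}$ and $T_{m'_0}$ are nonempty. Apply Property 3 to the subgraph induced on $H$. The complement of $R$ can be divided into hidden blocks if and only if $R$ is nonempty and compatible with this subgraph, and by Property 2 compatibility is (S1). These blocks are then $R_{<v}\setminus R_{\le v}$. Under (S1), those of $m_0$ and $m_0'$ are both nonempty exactly when (S2) holds. This proves the claim, and by Property 4 it remains to compare such sets $T_s$ with models.

We say that $s$ *contributes* at $z$ if $T_s[z]\neq\emptyset$. If neither $m_j$ nor $m_j'$ is a parent of $s$, its contribution is the full product. Otherwise it has the form $M\times\Omega_{m_j'}$ or $\Omega_{m_j}\times M'$. The union of two such sets, with $M$ and $M'$ nonempty and proper, is called a *cross*. A cross depends on both coordinates.

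**From a model to a partition.** Keep the frames of the model, and make the other variables binary. The two values of a pointer designate its two nodes. Let $T_s$ be the set of points which satisfy the condition of $s$ in the table, and at which all pointers of $s$ designate $s$. Rivals have contradictory conditions, and the other pairs are separated by their pointer. So the $T_s$ are disjoint.

Consider first $j=0$. A link with value $01$ always carries a contributing node. For a middle link, this is because some literal of the rule is true somewhere. If $q_0=0$ and $q_k=1$, some link has value $01$, so the slice is full. Otherwise, at most one of $f,f'$ contributes. Hence (S1) holds for $j=0$. When all $q_i$ are 0 the slice is $\{m_0=1\}$, and when all are 1 it is $\{m_0'=1\}$. This gives (S2).

Now let $j\ge1$. A slice $R[z]$ could depend on both coordinates only if some $g_{j\varepsilon}$ and some $g'_{j\varepsilon'}$ both contribute. The conditions on $\rho_{j0},\rho_{j1}$ then force $\varepsilon=\varepsilon'$. The left and right links of this group have value $01$, so its middle link has value $10$. Among the $w_i$, the assignment $z$ fixes exactly the universal variables of rule $j$. The others can therefore be chosen to make a literal $\ell$ of this rule true. Then $h_{j\varepsilon\ell}$ contributes, and the slice is full. This proves (S1).

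**From a partition to a model.** The frames are now arbitrary. By (S2), there are assignments $x=(x_0,\dots,x_k)$ and $y=(y_0,\dots,y_k)$ of $q_0,\dots,q_k$ such that $R[x]$ depends on $m_0$ and $R[y]$ depends on $m_0'$. Neither slice is full. Hence:

(a) the block of a node carried by $L_i$ has no point at which $L_i$ equals $(x_{i-1},x_i)$ or $(y_{i-1},y_i)$.

It also follows that $T_f[x]=M\times\Omega_{m_0'}$ and $T_{f'}[y]=\Omega_{m_0}\times M'$, with $M,M'$ nonempty and proper.

At $(x_0,\dots,x_{i-1},y_i,\dots,y_k)$, the contributions of $f$ and $f'$ form a cross. By (S1), some link node contributes as well, and by (a) it is carried by $L_i$. A left or right link carries only one node. Hence:

(b) if $L_i$ is a left or right link, the block of its node has a point at which $L_i$ equals $(x_{i-1},y_i)$.

Interpret each predicate $P$ as the union of the projections, on its arguments, of the blocks of the $h$-nodes with literal $P$. By (F), applied to rivals, the literal of every $h$-node is then true throughout its block.

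Fix a rule $j$ and values of its universal variables. Let $L_i,L_{i+1},L_{i+2}$ be the links of the group $(j,0)$. Extend the fixed values to an assignment $z$ of the hidden variables preceding $m_j$, as follows.

- Give $q_0,\dots,q_k$ the values $(x_0,\dots,x_{i-1},\ y_i,\ x_{i+1},\ y_{i+2},\dots,y_k)$.
- Give $m_0$ a value outside $M$, and $m_0'$ a value outside $M'$.
- Using (b), choose $\rho_{j0}$ so that $g_{j0}$ contributes, and $\rho_{j1}$ so that $g'_{j0}$ contributes.
- Choose the remaining values arbitrarily.

Neither $f$ nor $f'$ contributes at $z$. By (a), no node of another group does.

The block of $g_{j1}$ is nonempty by (b), and $m_j$ is the only common parent of $g_{j0}$ and $g_{j1}$. By (F), the block of $g_{j0}$ omits some value of $m_j$. Likewise, the block of $g'_{j0}$ omits some value of $m_j'$. So the contributions of $g_{j0}$ and $g'_{j0}$ form a cross.

By (S1), another node contributes, and it can only be some $h_{j0\ell}$. A point of its block extending $z$ supplies values of the existential variables for which $\ell$ is true. Thus rule $j$ holds. ∎

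### 4.3 The entailment problem

We can now state the main result.

**Property 10** For the minimum operator, deciding whether a given inference network entails a given triplet is

1. co-2NEXPTIME-complete over arbitrary finite frames;
2. coNEXPTIME-complete over binary frames.

Both statements remain true for triplets $(a,b,C)$ in which $a$ and $b$ are single variables. Moreover, for each $n\ge1$ there are a network with $O(n^2)$ nodes and a triplet which it does not entail, such that every counterexample has a frame with at least $2^{2^n}$ elements.

*Proof.* By Properties 4 and 5, non-entailment has a certificate of doubly exponential size, namely a connecting partition. Over binary frames, Property 2 gives a certificate of exponential size, namely a subset of $\{0,1\}^{\mathbb X}$. Both can be checked in time polynomial in the sizes of the network and of the underlying product of frames.

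The network of section 4.2 is built in polynomial time. Properties 8 and 9 therefore reduce the two versions of the domino problem to the two versions of non-entailment.

For the last assertion, take one tile compatible with itself in both directions. The first system of Property 8 is then satisfiable, and has $O(n)$ variables and $O(n)$ rules of bounded length. Its network has $O(n)$ nodes besides the $O(n^2)$ pointers. Properties 8 and 9 give the bound on the frames. ∎

By the time hierarchy theorem, no polynomial-time test for entailment is both sound and complete, even over binary frames. This conclusion needs no unproved assumption of complexity theory.

**Remark** These results concern networks whose local statements (2) are statements of Fonck's independence. A distribution which is only assumed to be the minimum of local conditional tables, as in BENFERHAT et al. (1999), satisfies the corresponding no-interactivity statements, but need not satisfy (2).

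## 5 Conclusion

The three families of conjunctions all give graphoids, so d-separation is sound for each of them. It is complete for Lukasiewicz-like and product-like T-norms.

With the minimum operator, a network commits its designer to further independence statements. They can be found by a local test in Markov networks and in inference networks without triangles. In general inference networks over finite frames, they are characterized by the absence of a connecting partition, and recognizing them is decidable but provably intractable.

Our reduction uses nodes with many parents. We leave open the complexity of entailment when the number of parents is bounded.
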